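\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Bin}{Bin}

\title{Exact least-squares identification of sparse signals in a random dictionary needs one observation per atom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Corrected Projections Algorithm identifies orthogonal atoms in a signal through one least-squares problem whose solution does not depend on their amplitudes. We ask whether any redesign of that problem keeps this property in a random overcomplete dictionary. For almost every dictionary of $M\ge27N^2$ atoms in dimension $N$, we prove that every such problem with a design matrix linear in the data needs at least $\exp(\gamma^3(k-1)/32)$ unknowns to identify $k$ atoms from $T\le(1-\gamma)k$ observations. For one observation it needs at least $2^{k-1}$. Since $N$ unknowns suffice when $T=k<N$, the threshold is sharp. We also prove bounds for smaller dictionaries, polynomial features, novel atoms and approximate fits. None of them uses a complexity assumption. The main tool is a rank inequality that rules out any analogue of the Hankel matrix for a generic dictionary.
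\end{abstract}

\section{Introduction}

The atoms that make up a sparse signal are usually found by greedy pursuit or by L1 minimization. In two classical situations linear algebra alone is enough, and a weak atom is found as surely as a strong one. If the atoms are geometric sequences, Prony's method identifies $k$ of them from one observation, and spatial smoothing \cite{SWK85} uses the same structure. If there are $k$ linearly independent observations, MUSIC \cite{Sch86,FB96} works with any dictionary in general position. For an unstructured dictionary and fewer observations, the standard methods fill the gap with greedy or convex steps \cite{DE12,KLY12,LBJ12}. Purely algebraic methods exist, but their matrices grow exponentially with $k$ \cite{TWD26}.

Otazu \cite{Ota17} proposed a third route, the Corrected Projections Algorithm (CPA). It regresses the observations on their own projections onto the atoms. When the active atoms are orthonormal and the solution is unique, that solution is the indicator vector of the active set, whatever the amplitudes. A Kalman filter can therefore track it as a constant state. Otazu appealed to the near orthogonality of random atoms to apply the method to large dictionaries, and gave the condition $N>4k^2\log M$ for a regularized version. This raises the question of whether better features, more unknowns or more dimensions could restore exact amplitude independence for a random dictionary.

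Here we show that they cannot, short of exponential size. We allow every least-squares problem with a design matrix linear in the data, with coefficients that depend on the dictionary in any way. For almost every sufficiently overcomplete dictionary, a problem with polynomially many unknowns needs $(1-o(1))k$ observations. MUSIC is thus asymptotically optimal in this whole class.

In section \ref{schemes} we define the class and give examples. In section \ref{rank} we prove a rank inequality for generic dictionaries, and in section \ref{main} we derive the lower bound from it. In section \ref{robust} we treat novel atoms and approximate fits. We also show there that any small rational formula for presence, valid at all amplitudes, would solve a decoding problem that is believed to be hard.

\section{Exact least-squares schemes}\label{schemes}
\subsection{Problem statement}

The dictionary is a matrix $B=(b_1,\dots,b_M)\in\R^{N\times M}$ with $N\ge2$. An active set $S$ of $k<M$ atoms produces $T$ observations, which are the columns of
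\begin{equation}
Y=B_SX,\qquad X\in\R^{k\times T}.
\end{equation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Matrices stacked vertically are written $[A_1;\dots;A_L]$.

A \emph{scheme} of degree $D\ge1$ with $n$ unknowns consists of an $m\times n$ matrix $\Phi(Y)$ and a vector $\Psi(Y)\in\R^m$. The entries of $\Phi$ are polynomials of total degree at most $D$ in $Y$, and those of $\Psi$ are polynomials of any degree. The number $m$ is unrestricted, and all coefficients may depend on $B$. The output is
\begin{equation}
\Sol(Y)=\operatorname*{argmin}_{\Theta\in\R^n}|\Psi(Y)-\Phi(Y)\Theta|^2 .
\end{equation}
This is a translate of $\ker\Phi(Y)$. A Kalman filter started at $\Theta_0$ minimizes the same cost plus $\lambda|\Theta-\Theta_0|^2$. As $\lambda\to0$, its estimate tends to the projection of $\Theta_0$ on $\Sol(Y)$.

We call the scheme \emph{exact} if:
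\begin{enumerate}
\item for each active set $S$ there is a set $\mathcal L_S$ such that $\Sol(B_SX)=\mathcal L_S$ for all $X$ in some set of positive Lebesgue measure, and
\item $\mathcal L_S\ne\mathcal L_{S'}$ whenever $S\ne S'$.
\end{enumerate}
We do not ask for a unique solution, a zero residual, good conditioning, or an efficient way to read $S$ from $\mathcal L_S$.

\subsection{Examples of exact schemes}

CPA has degree one and $n=M$. Each observation $y$ contributes the block $(b_1b_1^\top y,\dots,b_Mb_M^\top y)$ to $\Phi$ and the block $y$ to $\Psi$. Theorem 1 of \cite{Ota17} verifies condition 1 for orthonormal active sets, assuming uniqueness.

Prony's method is exact for atoms $(1,z_i,\dots,z_i^{2k-1})$ with distinct $z_i$. It has $T=1$ and $n=k$, the matrix $\Phi$ is a Hankel matrix, and $\Theta$ is the annihilating filter. MUSIC takes $\Phi(Y)=Y^\top$ and $\Psi=0$. For $T=k<N$ it gives $\mathcal L_S=(\spn B_S)^\perp$, so it is exact if any $k+1$ atoms are independent.

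Missing observations can be replaced by guesses, as in information set decoding \cite{Pra62}.

\begin{theorem}\label{upper}
Assume that $T\le k<N\le M/2$ and that any $N$ atoms are independent. Then there is an exact scheme of degree one with $n=Tf$ unknowns, where
\[
f=\left\lceil 2(k+1)\log M\,\Big(\frac{M}{N-k}\Big)^{k-T+1}\right\rceil .
\]
\end{theorem}

\begin{proof}
Draw $f$ independent uniform sets $F$ of $N-T$ atoms. Let the $T$ columns of $W_F$ span $(\spn B_F)^\perp$. Take $\Psi=0$, and let $\Phi(Y)$ be block diagonal with blocks $Y^\top W_F$.

The matrix $B_{S\setminus F}^\top W_F$ has rank $\min(|S\setminus F|,T)$. For almost every $X$, multiplying it on the left by $X_{S\setminus F}^\top$ preserves that rank. The kernel of the block is then $\{\theta:W_F\theta\perp\spn B_S\}$, which proves condition 1.

Let $j\in S'\setminus S$. Suppose that some $F$ contains the first $k-T+1$ elements of $S$ and omits $j$. Then $|F\cup S|<N$, so $b_j\notin\spn B_{F\cup S}$, and this block has different kernels for $S$ and $S'$. Each draw has this property with probability at least $\frac12((N-k)/M)^{k-T+1}$. There are fewer than $M^{k+1}$ pairs $(S,j)$, so with positive probability the $f$ draws serve all of them.
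\end{proof}

\section{A generic dictionary cannot be lifted to matrices of low rank}\label{rank}

To see what an exact scheme needs, consider Prony's method again. The Hankel matrix of an atom has rank one, while that of a typical vector has rank $k$. This gap lets a single observation do the work of $k$. The next theorem says that for a large generic dictionary the gap is at most a factor of two, for every linear map into matrices of any size.

For $L\ge1$ define
\begin{equation}
J=\left\lceil\frac{27N^2}{M}\right\rceil,\qquad
c_L=\max\left\{\frac1{L+J},\ \frac1{\sqrt{LN}}\right\}.
\end{equation}
Thus $J=1$ when $M\ge27N^2$.

\begin{theorem}\label{rankthm}
Let $M\ge3N$. For almost every $B\in\R^{N\times M}$, the inequality
\begin{equation}\label{rankineq}
\frac1M\sum_{i=1}^M\rank\phi(b_i)\ \ge\ c_L\,\rank[\phi(y_1);\dots;\phi(y_L)]
\end{equation}
holds simultaneously for all $m,n,L$, all linear maps $\phi:\R^N\to\R^{m\times n}$ and all $y_1,\dots,y_L\in\R^N$.
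\end{theorem}

We call such a dictionary \emph{generic}. Rescaling the atoms does not affect \eqref{rankineq}, so a Gaussian dictionary, normalized or not, is generic with probability one.

The proof uses complex maps $\phi(y)=\sum_{a=1}^Ny_a\phi_a$. We call $\phi$ \emph{balanced} if
\begin{equation}
\sum_a\phi_a\phi_a^*\preceq LI,\qquad\sum_a\phi_a^*\phi_a\preceq I,
\end{equation}
and we call $\mu=\sum_a\|\phi_a\|_F^2$ its \emph{mass}. We need the following form of operator scaling \cite{Gur04,GGOW16,FSG23}, which is proved in the Appendix.

\begin{lemma}\label{scale}
Suppose that $\rank[\phi(y_1);\dots;\phi(y_L)]\ge g$ for some $y_1,\dots,y_L\in\C^N$. For every $\eta>0$, multiplying $\phi$ on the left and right by suitable invertible matrices makes it balanced with mass at least $g-\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{rankthm}]
We first bound the average rank of a balanced map on two explicit dictionaries. We then pass to almost every dictionary.

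\emph{Step 1: a dictionary of characters.} Let $q$ be the least power of $3$ with $q\ge N$, so that $q<3N\le M$. Let $q'=3^\beta$ be the largest power of $3$ with $q'\le q$ and $qq'\le M$. If $q'<q$, then $q/q'<3q^2/M$. In all cases, therefore, $q/q'\le J$.

Choose distinct $x_1,\dots,x_N\in\F_q$ and a surjective $\F_3$-linear map $\pi:\F_q\to\F_3^\beta$. Put $u_a=(x_a,\pi(x_a^2))$ in the group $\F_q\times\F_3^\beta$. For $a\ne b$,
\[
u_a-u_b=\big(h,\ \pi(2hx_b+h^2)\big),\qquad h=x_a-x_b\ne0 .
\]
Hence each nonzero group element equals $u_a-u_b$ for at most $q/q'\le J$ pairs $(a,b)$.

The first dictionary consists of the $qq'\le M$ vectors $w_\chi=(\chi(u_a))_a$, where $\chi$ ranges over the characters of the group. Let $A=\phi(w_\chi)$ for a uniform $\chi$. Then $AA^*=\sum_{a,b}\chi(u_a-u_b)\phi_a\phi_b^*$. Orthogonality of characters gives $\E\tr AA^*=\mu$ and
\begin{align*}
\E\|AA^*\|_F^2
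&=\Big\|\sum_a\phi_a\phi_a^*\Big\|_F^2+\sum_{d\ne0}\Big\|\sum_{u_a-u_b=d}\phi_a\phi_b^*\Big\|_F^2\\
&\le L\mu+J\sum_{a,b}\|\phi_a\phi_b^*\|_F^2
=L\mu+J\Big\|\sum_a\phi_a^*\phi_a\Big\|_F^2\le(L+J)\mu .
\end{align*}
Since $\tr AA^*\le(\rank A)^{1/2}\|AA^*\|_F$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{first}
\E\rank A\ge\frac{\mu}{L+J}.
\end{equation}

\emph{Step 2: the standard and Fourier bases.} Let $(F_{la})$ be the unitary Fourier matrix of order $N$. The second dictionary has $2N$ atoms, at which $\phi$ takes the values $\phi_a$ and $\hat\phi_l=\sum_aF_{la}\phi_a$. By unitarity the family $(\hat\phi_l)$ is also balanced with mass $\mu$.

Let $P_a$ be the orthogonal projection on the range of $\phi_a^*$, and $Q_l$ that on the range of $\hat\phi_l$. Then $\tr(\hat\phi_l^*\phi_a)=\tr((\hat\phi_lP_a)^*Q_l\phi_a)$, and so
\[
\mu=\sum_{l,a}F_{la}\tr(\hat\phi_l^*\phi_a)
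\le\frac1{\sqrt N}\Big(\sum_{l,a}\|\hat\phi_lP_a\|_F^2\Big)^{1/2}\Big(\sum_{l,a}\|Q_l\phi_a\|_F^2\Big)^{1/2}.
\]
By balance, the two sums on the right are at most $\sum_a\rank\phi_a$ and $L\sum_l\rank\hat\phi_l$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{second}
\frac1{2N}\Big(\sum_a\rank\phi_a+\sum_l\rank\hat\phi_l\Big)\ge\frac{\mu}{\sqrt{LN}}.
\end{equation}

\emph{Step 3: almost every dictionary.} Let $W=(w_i)\in\C^{N\times M_0}$ be either explicit dictionary, and let $c$ be the coefficient of $\mu$ in the corresponding bound. Fix integers $m,n,L,g,s$ with $s<cgM_0$. Let $\mathcal Z$ be the set of $B'\in\C^{N\times M_0}$ for which some complex $\phi$ and $y_1,\dots,y_L$ satisfy
\[
\rank[\phi(y_1);\dots;\phi(y_L)]\ge g,\qquad\sum_i\rank\phi(b_i')\le s .
\]
By Chevalley's theorem, projections of constructible sets are constructible, so $\mathcal Z$ is constructible. It therefore either lies in the zero set of a nonzero polynomial or is dense in the Euclidean topology.

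Suppose that it is dense. Take $B^{(\nu)}\in\mathcal Z$ tending to $W$, with corresponding maps $\phi^{(\nu)}$. By Lemma \ref{scale} we may assume that $\phi^{(\nu)}$ is balanced with mass at least $g-1/\nu$, since scaling changes no rank. Balanced maps form a compact set, so a subsequence tends to a balanced $\phi$ of mass at least $g$. Rank cannot increase in a limit. Hence $\sum_i\rank\phi(w_i)\le s<cgM_0$, contrary to \eqref{first} or \eqref{second}.

The real points of $\mathcal Z$ thus form a null set, and there are countably many choices of the five integers. For almost every $B$, every set of $M_0\le M$ columns therefore satisfies the inequality with constant $c$. Averaging over these sets, for each of the two choices of $W$, proves \eqref{rankineq}.
\end{proof}

The ingredients have precedents. Scaling followed by a second moment bound on rank is the method used for design matrices in \cite{BDWY11,DGOS18}. The moment computation in Step 1 is familiar from noncommutative Khintchine inequalities \cite{Har99}, and \eqref{first} is a rank counterpart of the inequalities of \cite{PR17} for exponents below one. Step 2 is a matrix version of the uncertainty principle of \cite{DS89}, and Step 3 is an analytic form of semistable reduction \cite{Lan75}.

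The closest earlier statements that we know concern other settings. Lifts in which every atom has rank one underlie the error-correcting pairs of coding theory \cite{Pel92}. They rely on codes with small coordinatewise products, which random codes do not have \cite{CCMZ15}. For the continuous family of rank-one tensors, the rank gap is bounded in \cite{EGOW18}. Theorem \ref{rankthm} treats finitely many atoms and lifts of arbitrary rank, which may have far more free coefficients than the dictionary has entries.

\section{Exact schemes need one observation per atom or exponentially many unknowns}\label{main}

Inequality \eqref{rankineq} has a probabilistic reading. On average, a random atom imposes at least as many new constraints on $\Theta$ as $L$ arbitrary vectors that arrive with probability $c_L$. When $L$ is large compared with $J$, an atom is thus worth almost one unconstrained observation. Slightly more than $T$ atoms then use up all the constraints that $T$ observations can express, and a further atom cannot change the solution.

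\begin{theorem}\label{mainthm}
Assume that:
\begin{enumerate}
\item $M\ge3N$ and the dictionary is generic, and
\item a scheme of degree $D$ with $n$ unknowns is exact for $k$ atoms and $T$ observations.
\end{enumerate}
Then for every $L\ge1$,
\begin{equation}\label{mainineq}
n\cdot\Pr\big[\Bin(k-1,c_L)<D\lceil T/L\rceil\big]\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho\le n$ be the largest rank of $\Phi(Y)$ over all $Y\in\R^{N\times T}$. For a set $S_0$ of atoms, let $K(S_0)$ be the intersection of the kernels of $\Phi(Y)$ over all $Y$ with columns in $\spn B_{S_0}$.

\emph{Step 1: exactness forces large common kernels.} We claim that
\begin{equation}\label{kernel}
\dim K(S_0)\ge n-\rho+1\qquad\text{whenever }|S_0|\le k-1 .
\end{equation}
Suppose instead that $\dim K(S_0)\le n-\rho$. For an active set $S\supset S_0$, write $\mathcal L_S=\Theta_S+V_S$ with $V_S$ a linear space. Since $V_S$ is the kernel of some $\Phi(Y)$, its dimension is at least $n-\rho$. The equations
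\begin{equation}\label{normal}
\Phi(Y)V_S=0,\qquad\Phi(Y)^\top\big(\Phi(Y)\Theta_S-\Psi(Y)\big)=0,\qquad Y=B_SX,
\end{equation}
are polynomial in $X$ and hold on a set of positive measure, so they hold for all $X$. The first gives $V_S\subseteq K(S_0)$, and comparing dimensions gives $V_S=K(S_0)$.

Take two different active sets $S,S'\supset S_0$. For $Y$ with columns in $\spn B_{S_0}$, subtracting the second equations in \eqref{normal} gives $\Phi(Y)^\top\Phi(Y)(\Theta_S-\Theta_{S'})=0$. Hence $\Theta_S-\Theta_{S'}\in K(S_0)$ and $\mathcal L_S=\mathcal L_{S'}$. This contradiction proves \eqref{kernel}.

\emph{Step 2: counting constraints.} For $0\le d\le D$, let $\Phi_d(Y_1,\dots,Y_d)$ be the symmetric multilinear map whose diagonal is the part of $\Phi$ of degree $d$. Let $e_1,\dots,e_T$ be the standard basis of $\R^T$. For subspaces $E_1,\dots,E_{k-1}$ of $\R^N$, let $h(E_1,\dots,E_{k-1})$ be the dimension of the span of all rows of all matrices
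\begin{equation}\label{rows}
\Phi_d(v_1e_{t_1}^\top,\dots,v_de_{t_d}^\top),\qquad v_1\in E_{j_1},\ \dots,\ v_d\in E_{j_d}.
\end{equation}
Here $0\le d\le D$, the indices $j_1,\dots,j_d$ are distinct, and $t_1,\dots,t_d$ are arbitrary.

Let $E_j=\spn b_{i_j}$, where $i_1,\dots,i_{k-1}$ are independent and uniform in $\{1,\dots,M\}$. By polarization, every matrix \eqref{rows} annihilates $K(\{i_1,\dots,i_{k-1}\})$. So \eqref{kernel} gives
\begin{equation}\label{hupper}
h(\spn b_{i_1},\dots,\spn b_{i_{k-1}})\le\rho-1 .
\end{equation}

\emph{Step 3: replacing the atoms one at a time.} Fix all arguments of $h$ except the $j$-th, and write $h(E)$ for the resulting function. Let $\mathcal R$ be the span of the rows in \eqref{rows} that do not use the index $j$, so that $\dim\mathcal R=h(0)$. Every other row uses $j$ exactly once. After choosing bases of the fixed subspaces, these other rows therefore have the same span as the rows of $H(v)$, $v\in E$, for a single linear matrix-valued map $H$.

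Let $\phi(v)$ be the restriction of $H(v)$ to $\mathcal R^\perp$. For any vectors $y_1,\dots,y_l$,
\[
h(\spn\{y_1,\dots,y_l\})=h(0)+\rank[\phi(y_1);\dots;\phi(y_l)].
\]
For every subspace $G$ spanned by $L$ vectors, \eqref{rankineq} now gives
\begin{equation}\label{swap}
\frac1M\sum_{i=1}^Mh(\spn b_i)\ge(1-c_L)\,h(0)+c_L\,h(G).
\end{equation}

Let $G_1,\dots,G_{k-1}$ be independent random subspaces, independent of the indices $i_j$. Each is the span of $L$ independent Gaussian vectors with probability $c_L$, and is zero otherwise. Applying \eqref{swap} to each argument in turn, conditionally on the others, and using \eqref{hupper}, we get
\begin{equation}\label{hybrid}
\E\,h(G_1,\dots,G_{k-1})\le\rho-1 .
\end{equation}

\emph{Step 4: Gaussian vectors reach rank $\rho$.} Condition on which $G_j$ are nonzero, and suppose that there are at least $D\lceil T/L\rceil$ of them. Form $D$ disjoint groups of $\lceil T/L\rceil$ such subspaces. Use $T$ of the Gaussian vectors of the $s$-th group as the columns of a matrix $Y_s$. By multilinearity, all rows of
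\begin{equation}\label{stack}
[\Phi_0;\ \Phi_1(Y_1);\ \dots;\ \Phi_D(Y_1,\dots,Y_D)]
\end{equation}
lie in the space that defines $h(G_1,\dots,G_{k-1})$.

At $Y_1=\dots=Y_D=Y$ the blocks of \eqref{stack} add up to $\Phi(Y)$. Some minor of order $\rho$ of \eqref{stack} is therefore a nonzero polynomial in $Y_1,\dots,Y_D$, and $h\ge\rho$ almost surely. If $p$ is the probability in \eqref{mainineq}, then \eqref{hybrid} gives $(1-p)\rho\le\rho-1$. Hence $np\ge\rho p\ge1$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{mainthm}:
\begin{enumerate}
\item if $D=1$ and $T\le(1-\gamma)k$ with $0<\gamma<1$, then $n\ge\exp\big(\gamma^3(k-1)/(32J)\big)$;
\item if $D=T=1$ and $M\ge27N^2$, then $n\ge2^{k-1}$;
\item if $D=1$, then $n\ge\exp\big((k-1)/\sqrt{TN}\big)$;
\item if $D(T+J)\le k/4$, then $n\ge\exp\big((k-1)/(16J)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
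Inequality \eqref{mainineq} remains true if $c_L$ is decreased. A binomial variable with mean $\nu$ is at most $(1-\delta)\nu$ with probability at most $e^{-\delta^2\nu/2}$.

For part 1, take $L=\lceil2J/\gamma\rceil$ and $\nu=(k-1)/(L+J)\ge\gamma(k-1)/(4J)$. An integer below $\lceil T/L\rceil$ is at most
\[
\frac{T-1}{L}\le(1-\gamma)\Big(1+\frac JL\Big)\nu\le\Big(1-\frac\gamma2\Big)\nu ,
\]
so the probability is at most $e^{-\gamma^2\nu/8}$. For parts 2 and 3, take $L=T$, so that the probability equals $(1-c_T)^{k-1}$. For part 4, take $L=J$ and $\nu=(k-1)/(2J)$. Then $D\lceil T/J\rceil-1\le k/(4J)-1\le\nu/2$.
\end{proof}

Suppose that $k\min(1,M/N^2)/\log M\to\infty$. By part 1, exact schemes of degree one with $M^{O(1)}$ unknowns need $T\ge(1-o(1))k$, and MUSIC attains $T=k$. At the usual dimension $N=O(k\log M)$, this applies as soon as $k\gg\log M$ and $M\gg k\log^3M$.

For $M\ge27N^2$, $k<N$ and $T\le(1-\gamma)k$ with $\gamma$ fixed, the least possible $\log n$ at degree one lies between $\Omega(k)$ and $O(k\log M)$, by Theorem \ref{upper}. Guessing is thus optimal up to a logarithmic factor in the exponent, however large $N$ is compared with $k$. Even for a dictionary that is only three times overcomplete, part 3 requires $N\ge(k-1)^2/(T\log^2n)$.

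\section{The obstruction persists for novel atoms and approximate solutions}\label{robust}

\subsection{Each novel atom costs one more observation}

A main aim of \cite{Ota17} is to identify known atoms in the presence of atoms that are missing from the dictionary. With $r$ such atoms, forming the columns of $U\in\R^{N\times r}$, the observations are $Y=B_SX+UX'$. The scheme may not depend on $U$.

\begin{theorem}
Assume that:
\begin{enumerate}
\item $M\ge3N$, the dictionary is generic, $D=1$ and $T>r$, and
\item for every $U$ in a set of positive measure, the scheme is exact with $(X,X')$ in place of $X$, where the sets $\mathcal L_S$ may depend on $U$.
\end{enumerate}
Then \eqref{mainineq} and Corollary \ref{cor} hold with $T$ replaced by $T-r$.
\end{theorem}

\begin{proof}
Some minor of order $\rho$ of $[\Phi_0;\Phi_1(Y_1)]$ is a nonzero polynomial in $Y_1$. For almost every $U$ it remains nonzero when the first $r$ columns of $Y_1$ are set equal to $U$. Fix such a $U$ for which the scheme is exact.

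In the proof of Theorem \ref{mainthm}, replace $\spn B_{S_0}$ by $\spn B_{S_0}+\spn U$, and give $h$ the additional fixed argument $\spn U$. Steps 1 to 3 are unchanged. In Step 4, form $Y_1$ from $U$ and $T-r$ Gaussian vectors. This needs only $\lceil(T-r)/L\rceil$ nonzero subspaces $G_j$.
\end{proof}

In the regime described after Corollary \ref{cor}, the requirement becomes $T\ge r+(1-o(1))k$. MUSIC attains $T=r+k$ when $r+k<N$.

\subsection{A constant state cannot fit the data to exponential accuracy}

We now let each observation $y$ contribute equations $\phi(y)\Theta\approx\psi(y)$, with $\phi$ and $\psi$ linear and $\Theta\in\R^n$, as in CPA. The constant state only has to satisfy them up to an error $\delta$.

\begin{theorem}\label{approx}
Let the atoms be independent and uniform on the unit sphere, with $M\ge CN^2\log N$ for a large absolute constant $C$. With probability at least $1-1/N$, the following holds for all $\phi$, $\psi$, $\delta$ and $\kappa\ge1$. Assume that:
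\begin{enumerate}
\item $\|\phi(y)\|\le\kappa|y|$ for all $y$, and some unit vectors $y_1,\dots,y_T$ satisfy $\sum_t|\phi(y_t)\Theta|^2\ge|\Theta|^2$ for all $\Theta$;
\item there are vectors $\Theta_S$, at mutual distances at least $1$, with $|\phi(b_i)\Theta_S-\psi(b_i)|\le\delta$ for all $i\in S$;
\item $k>j$, where $j=\lceil2560\,T\log(2n)\rceil$.
\end{enumerate}
Then $\delta\ge\frac12(17\kappa\sqrt{NT})^{-j}$.
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{sing} in the Appendix. Put $\sigma=1/(16\sqrt{NT})$ and $V_0=\R^n$.

Suppose that $V_l$ has dimension $n_l>0$. Some $\phi(y_t)$, restricted to $V_l$, has at least $n_l/T$ singular values that are at least $T^{-1/2}$. Otherwise a unit vector in $V_l$ would be orthogonal to all the corresponding right singular vectors, contrary to assumption 1. By Lemma \ref{sing}, for some atom $b_i$ the restriction of $\phi(b_i)$ to $V_l$ has at least $n_l/(2560T)$ singular values that are at least $\sigma$. Let $V_{l+1}$ be the orthogonal complement in $V_l$ of their right singular vectors.

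After at most $j$ steps the subspace is zero. Take two different active sets $S,S'$ that contain all the chosen atoms, and put $\Theta=\Theta_S-\Theta_{S'}$. Then $|\phi(b_i)\Theta|\le2\delta$ for each chosen atom. Let $d_l$ be the distance from $\Theta$ to $V_l$. Applying $\phi(b_i)$ to the projection of $\Theta$ on $V_l$ gives
\[
d_{l+1}\le d_l+\frac{2\delta+\kappa d_l}{\sigma},\qquad d_0=0 .
\]
Hence $1\le|\Theta|\le(2\delta/\kappa)(1+\kappa/\sigma)^j\le2\delta(17\kappa\sqrt{NT})^j$.
\end{proof}

For fixed $T$, with $n$ and $\kappa$ polynomial in $M$, the error is thus at least $\exp(-O(\log^2M))$ once $k$ exceeds a multiple of $\log M$.

\subsection{A general analytical expression would break syndrome decoding}

With a fixed regularization constant $\lambda>0$ the solution varies with the amplitudes. One might still hope that its presence parameters stay near $0$ or $1$. We show that this hope conflicts with a standard conjecture, for any small rational formula in the dictionary and one observation.

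Say that $\theta=P/Q$ has \emph{size} $s$ if $P,Q\in\mathbb Z[B,y]$ have total degree at most $s$, have coefficients bounded by $2^s$, and can be computed from the inputs and the constant $1$ by $s$ additions, subtractions and multiplications. By Cramer's rule and \cite{Ber84}, each coordinate of a ridge regression has polynomial size if its dimensions are polynomial and its entries and $\lambda$ have polynomial size. This includes the regularized CPA.

\begin{theorem}\label{lpn}
Let $\theta$ have size $s$. Assume that for all $B$ in a set of positive measure, all $S\subseteq\{1,\dots,M-1\}$ with $|S|=k-1$, and all $x$ with every $|x_i|\ge1$, the following values are defined and satisfy
\[
|\theta(B,B_Sx)|\le\tfrac13,\qquad\theta(B,B_Sx+b_M)\ge\tfrac23 .
\]
Put $\ell=\lceil\log_2 4s\rceil$. Then some Boolean circuit of size polynomial in $s,N,M$:
\begin{enumerate}
\item accepts $(H,Hx)$ for every $H\in\F_2^{\ell N\times(M-1)}$ and every binary $x$ of weight less than $k$, and
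\item accepts a uniformly random pair $(H,z)$ with probability at most $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d$ be the larger of the degrees of $P$ and $Q$ in $y$. Let $P_d,Q_d$ be their homogeneous parts of degree $d$ in $y$. Take $B,S,x$ as in the assumption and $y=B_Sx$. If $Q_d(B,y)\ne0$, then $\theta(B,ty)$ and $\theta(B,ty+b_M)$ have the same limit as $t\to\infty$, which is impossible. So $Q_d(B,y)=0$. Since $|P(B,ty)|\le|Q(B,ty)|/3$ for $t\ge1$, also $P_d(B,y)=0$.

Let $f$ be a nonzero member of $\{P_d,Q_d\}$. For each $S$, the polynomial $f(B,B_Sx)$ vanishes on a set of positive measure, hence identically. Let $2^v\le2^s$ be the largest power of two that divides all coefficients of $f$. The reduction $\bar f$ of $f/2^v$ modulo $2$ is nonzero and satisfies the same identities.

Group the rows of $(H,z)$ in blocks of $\ell$, and read them as $(b_1,\dots,b_{M-1},y)$ over $\F_{2^\ell}$. Accept if $\bar f(B,y)=0$. Part 1 holds for any $b_M$. By the Schwartz--Zippel lemma, a uniform $(B,y)$ is accepted with probability at most $s/2^\ell\le1/4$, so part 2 holds for some fixed $b_M$.

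To evaluate $\bar f$, let $g\in\mathbb Z[\alpha]$ be a monic lift of the polynomial that defines $\F_{2^\ell}$. Run the arithmetic circuit on lifts of $(B,ty)$ in the ring $(\mathbb Z/2^{v+1})[\alpha,t]/(g(\alpha),t^{d+1})$. Then take the coefficient of $t^d$ and divide it by $2^v$. This uses polynomially many bit operations.
\end{proof}

Such a circuit solves decisional syndrome decoding for random binary codes, the dual form of learning parity with noise. When $\ell N\le M/2$ and $k$ is a positive power of $M$, it is widely conjectured that no circuit of polynomial size does so. The case of weight about $\sqrt M$ underlies the cryptosystem of \cite{Ale03}. Moving an arithmetic algorithm from one field to another is also a theme of \cite{AAB15}.

\section{Discussion}

We have shown that the exact amplitude independence of CPA cannot be carried from orthogonal atoms to a random overcomplete dictionary by redesigning the regression. An exact scheme needs a specially structured dictionary, as Prony's method does, or nearly $k$ observations, as MUSIC does. The remaining options, for a large generic dictionary, are exponentially many unknowns or features of degree at least of order $k/T$.

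These results do not restrict algorithms that compare and select, such as greedy pursuit and L1 minimization. Those recover all $k$-sparse signals exactly from one observation in dimension $O(k\log M)$ \cite{CT05}. Nor do the results say that CPA ranks atoms badly when their amplitudes are comparable.

Three questions remain open. The first is the logarithmic gap between Theorems \ref{upper} and \ref{mainthm}. The second is whether the threshold $T\sim k$ holds when $M=O(N)$. The third concerns schemes in which only the minimum norm solution, or only some of its coordinates, is independent of the amplitudes. Theorem \ref{mainthm} does not cover them, and the obstruction that Theorem \ref{lpn} gives for rational formulas is conditional.

\section{Appendix}

\subsection{Balancing a linear map}

\begin{proof}[Proof of Lemma \ref{scale}]
For $0<\varepsilon\le1$, maximize
\begin{equation}\label{potential}
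L\log\det\Gamma+\log\det\Lambda-\sum_a\tr(\Gamma\phi_a\Lambda\phi_a^*)-\varepsilon(\tr\Gamma+\tr\Lambda)
\end{equation}
over positive definite $\Gamma$ and $\Lambda$ of orders $m$ and $n$. The sum over $a$ is nonnegative, so \eqref{potential} tends to $-\infty$ when any eigenvalue tends to $0$ or $\infty$. The maximum $V(\varepsilon)$ is therefore attained.

At a maximizer, put $\phi_a'=\Gamma^{1/2}\phi_a\Lambda^{1/2}$. Setting the two gradients to zero gives
\begin{equation}\label{stationary}
\sum_a\phi_a'\phi_a'^*=LI-\varepsilon\Gamma,\qquad\sum_a\phi_a'^*\phi_a'=I-\varepsilon\Lambda .
\end{equation}
Thus $\phi'$ is balanced, and all eigenvalues of $\Gamma$ and $\Lambda$ are at most $L/\varepsilon$. The mass $\mu(\varepsilon)$ of $\phi'$ satisfies $\varepsilon(\tr\Gamma+\tr\Lambda)=Lm+n-2\mu(\varepsilon)$.

Let $W=[\phi(y_1);\dots;\phi(y_L)]$ and $W'=(I_L\otimes\Gamma)^{1/2}W\Lambda^{1/2}$. By balance, $\|W'\|$ is bounded independently of $\varepsilon$. Passing to $g$-th exterior powers,
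\[
0<\|\wedge^gW\|\le\|\wedge^g(I_L\otimes\Gamma)^{-1/2}\|\,\|W'\|^g\,\|\wedge^g\Lambda^{-1/2}\| .
\]
So the product of the $g$ smallest eigenvalues of $I_L\otimes\Gamma$ and the $g$ smallest eigenvalues of $\Lambda$ is bounded above. With $w=Lm+n-2g$, it follows that
\begin{equation}\label{Vupper}
V(\varepsilon)\le w\log(1/\varepsilon)+O(1).
\end{equation}

Suppose that $\mu(\varepsilon)\le g-\eta$ for all $\varepsilon$, and let $0<\delta<1$. Using the maximizer for $\varepsilon$ in the problem for $(1-\delta)\varepsilon$ gives $V((1-\delta)\varepsilon)\ge V(\varepsilon)+\delta(w+2\eta)$. Iterating and comparing with \eqref{Vupper} yields $\delta(w+2\eta)\le-w\log(1-\delta)$. This is false for small $\delta$.
\end{proof}

\subsection{Singular values at random atoms}

\begin{lemma}\label{sing}
For the dictionary of Theorem \ref{approx}, the following holds with probability at least $1-1/N$, simultaneously for all linear maps $\phi$. If $\phi(y)$ has $R\ge1$ singular values at least $\tau>0$ for some unit vector $y$, then some $\phi(b_i)$ has at least $R/2560$ singular values at least $\tau/(16\sqrt N)$.
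\end{lemma}

\begin{proof}
We use the matrix Chernoff bounds \cite{Tro12}. Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $u$, with $aI\preceq\E\Sigma\preceq a'I$. Then
\[
\Pr[\lambda_{\min}(\Sigma)\le a/2]\le de^{-a/(8u)},\qquad
\Pr[\lambda_{\max}(\Sigma)\ge2a']\le d(e/4)^{a'/u}.
\]
Put $w_i=\sqrt Nb_i$. Then $\E w_iw_i^\top=I$ and $\|w_iw_i^\top-I\|_F^2\le N^2$. Also $\E\langle w_iw_i^\top-I,H\rangle^2\le2\|H\|_F^2$ for every matrix $H$. With the stated probability, therefore,
\begin{equation}\label{event}
\frac1M\sum_iw_iw_i^\top\succeq\frac12I,\qquad
\frac1M\sum_i\langle w_iw_i^\top-I,H\rangle^2\le4\|H\|_F^2\quad\text{for all }H.
\end{equation}

Compress $\phi$ to the leading singular spaces of $\phi(y)$, which increases no singular value, and divide by $\tau$. We may thus assume that $m=n=R$ and $|\phi(y)v|\ge|v|$ for all $v$. Maximize \eqref{potential} over real matrices, with $L=1$ and $\varepsilon=1/4$. By \eqref{stationary} we have $\Gamma,\Lambda\preceq4I$ and $\|\phi'(y)\|\le1$. Taking traces shows that each of $\Gamma,\Lambda$ has at most $2\mu$ eigenvalues below $2$.

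Suppose that $\mu<R/4$. Then some unit vector $v$ is orthogonal to the corresponding eigenvectors of $\Lambda$, with $\phi(y)v$ orthogonal to those of $\Gamma$. This gives
\[
|\phi(y)v|\le2^{-1/2}|\phi'(y)\Lambda^{-1/2}v|\le\tfrac12,
\]
a contradiction. So $\mu\ge R/4$.

Let $A_i=\phi'(w_i)$. By \eqref{event}, the average of $\tr A_i^\top A_i$ is at least $R/8$. Applying the second part of \eqref{event} to each entry of $A_i^\top A_i-\sum_a\phi_a'^\top\phi_a'$ gives
\[
\frac1M\sum_i\|A_i^\top A_i\|_F^2\le2\Big\|\sum_a\phi_a'^\top\phi_a'\Big\|_F^2+8\sum_{a,b}\|\phi_a'^\top\phi_b'\|_F^2\le10R .
\]
Let $\bar\nu$ be the average number of singular values of $A_i$ that are at least $1/4$. By Cauchy--Schwarz, $R/8\le R/16+\sqrt{10R\bar\nu}$, so $\bar\nu\ge R/2560$. Finally, each singular value of $\phi(w_i)=\Gamma^{-1/2}A_i\Lambda^{-1/2}$ is at least a quarter of the corresponding one of $A_i$.
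\end{proof}

\end{document}
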